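# Kraft-Type Bounds for Positive Cycles in Modular Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The module theorem of answer set programming obtains the stable models of a program by joining those of its modules, provided that the modules share neither outputs nor positive cycles. Moura and Damásio removed the first proviso by adding one bit to each common output, and suggested that further information about each atom would remove the second. We determine almost exactly how much is needed, for ground normal modules over an infinite supply of atoms, when each module labels its true visible atoms without knowing the other modules and the join compares labels atom by atom. If atom $a$ has $m_a$ labels, Kraft's inequality $\sum_a 1/m_a\le 1$ suffices for a module theorem with neither proviso. Conversely, whatever the labels mean, any $n$ atoms must satisfy $\sum_a 1/m_a\le 5\cdot 11^{\log^* n}$. The attainable label lengths are thus those of prefix codes, up to $O(\log^* i)$ bits for the $i$-th atom. For our rank-based labels, the sum is bounded by an absolute constant.

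## 1 Introduction

Modular answer set programming lets the parts of a program be written and evaluated separately. The module theorem of Oikarinen and Janhunen (2008) states that the stable models of a composition are the natural join of the stable models of its modules. It requires that no two modules have a common output and that no positive cycle runs through several modules.

Moura and Damásio (2014) lifted the first restriction. Each module derives a private copy of a common output, and the output holds exactly when one of its copies does. Models are still combined by a natural join, and the information attached to an atom does not grow with the system. For positive cycles, they proposed adding information about the support of each atom to the models, and left this as future work. We ask how far such an approach can go.

**Example 1.** Two laboratories recognize each other's certificates: the first approves a product if the second does, and conversely. An inspector can also grant the first laboratory's approval directly. The product should count as approved only when the inspector takes part.

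Each participant wants to publish a finite table of models once and for all. Any number of further participants may appear later, and the outcome for any group should be found by joining their tables. ■

Our answer has two parts.

**(1) Prefix codes suffice.** Give atom $a$ a budget of $m_a$ labels. If $\sum_a 1/m_a\le 1$, fixed finite tables are correct for every finite system of ground normal modules, including systems with common outputs and positive cycles (Theorem 1).

**(2) Prefix codes are almost necessary.** Every semantics that labels individual atoms and joins by equality of labels satisfies the same inequality up to a factor $5\cdot 11^{\log^* n}$ on any $n$ atoms (Theorem 2). This is our main result. In particular, the $i$-th atom cannot be limited to

$$\log i+\log\log i+\dots+\log^{(r)} i+O(1)$$

bits for any fixed $r$, whereas multiplying the last logarithm by $1+\varepsilon$ is enough.

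Counting the $n!$ orders in which $n$ atoms can be derived accounts only for the term $\log i$. The other terms come from an entropy inequality for orders nested along a tree.

Section 2 reviews modules and defines annotated models. Section 3 gives the construction and Section 4 the lower bounds. Section 5 discusses related work and what remains open. Proofs are in the appendix.

## 2 Modules and Annotated Models

Logarithms are binary, and $\log^{(r)}$ is the $r$-fold iterate. Put $t_0=1$ and $t_{s+1}=2^{t_s}$. Then $\log^* n$ is the least $s$ with $n\le t_s$.

### 2.1 Programs and modules

A rule has the form $h\leftarrow B^+,\mathit{not}\ B^-$, where $B^+$ and $B^-$ are finite sets of ground atoms and $h$ is an atom or $\bot$. The reduct $R^M$ of a set of rules $R$ contains $h\leftarrow B^+$ for every rule with $h\ne\bot$ and $B^-\cap M=\emptyset$. We write $LM$ for the least model and identify atoms with facts.

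Visible atoms come from a fixed countably infinite set $\mathcal A$. Hidden atoms lie outside $\mathcal A$.

**Definition 1 (Module; Oikarinen and Janhunen 2008).** A module $\mathcal P=\langle R,I,O,H\rangle$ consists of disjoint finite sets of input, output and hidden atoms, and a finite set $R$ of rules over $At(\mathcal P)=I\cup O\cup H$ with no head in $I$. Its visible atoms are $At_v(\mathcal P)=I\cup O$. The set $AS(\mathcal P)$ of stable models consists of all $M\subseteq At(\mathcal P)$ that satisfy $R$ and have $M=LM(R^M\cup(M\cap I))$.

A *system* is a finite sequence of modules $\mathcal P_j=\langle R_j,I_j,O_j,H_j\rangle$ with pairwise disjoint sets of hidden atoms.

**Definition 2 (Relaxed Composition; Moura and Damásio 2014).** The composition of a system is

$$\biguplus_j\mathcal P_j=\Big\langle \bigcup_j R_j,\ \bigcup_j I_j\setminus\bigcup_j O_j,\ \bigcup_j O_j,\ \bigcup_j H_j\Big\rangle .$$

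### 2.2 Joining annotated models

**Definition 3 (Annotated Semantics).** An annotated semantics assigns to every module $\mathcal P$ a set $AM(\mathcal P)$ of triples $(M,\lambda,D)$. Here $M\subseteq At(\mathcal P)$, the function $\lambda$ gives a label to each atom of $M\cap At_v(\mathcal P)$, and $D\subseteq M\cap O$.

Labels may be arbitrary objects, such as numbers, sets of dependencies or proofs. The assignment may depend on the names of atoms and need not be computable. The set $D$ lists the outputs for which the module vouches, and plays the role of Moura and Damásio's private copies.

**Definition 4 (Compositionality).** For a system, a choice of triples $(M_j,\lambda_j,D_j)\in AM(\mathcal P_j)$ is *compatible* if:

- **(J1)** any two triples agree on the truth value of each atom visible in both modules, and on its label if it is true;
- **(J2)** every atom of $\bigcup_j(M_j\cap O_j)$ belongs to some $D_j$.

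The choice *yields* $\bigcup_j M_j$. The semantics is *compositional* if, for every system, the sets yielded by compatible choices are exactly the stable models of $\biguplus_j\mathcal P_j$.

Condition (J1) is the natural join. Condition (J2) is the one that Moura and Damásio enforce with their module $\mathcal P_{union}$. As in the module theorem, the composition may have inputs.

To measure labels, we look only at a module that reads one atom and does nothing.

**Definition 5 (Cost).** Let $\mathcal N_a=\langle\emptyset,\{a\},\emptyset,\emptyset\rangle$. The cost $m_a$ of atom $a$ is the number of triples of $AM(\mathcal N_a)$ in which $a$ is true.

A compositional semantics has $m_a\ge1$. We allow $m_a=\infty$, with $1/\infty=0$. If the label of $a$ is encoded by $b$ new atoms, then $m_a\le 2^b$.

### 2.3 Limitations of known annotations

Level numberings (Janhunen 2006; Niemelä 2008) label an atom with the stage at which it is derived. Their range is fixed using the size of the program or of its strongly connected components, which a module in Example 1 does not know. Allowing all natural numbers makes the tables infinite.

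SE-models (Turner 2003), suggested by Moura and Damásio, attach one bit to each true atom. They compose under union, but stable models are then recovered by a minimality test on the whole system. Definition 4 asks that the join alone do the work.

## 3 Allowing Positive Cycles with Ranks

Fix a finite nonempty set $L_a\subset\mathbb R$ of *ranks* for every $a\in\mathcal A$. Call these sets *universal* if every finite sequence of distinct atoms can be given strictly increasing ranks from them.

Let $\mathcal P$ be a module, $M\subseteq At(\mathcal P)$, and let $R_H$ be the set of its rules with hidden heads. For $X\subseteq\mathcal A$ define

$$
\begin{aligned}
cl(X)&=LM\big(R_H^M\cup(X\cap At_v(\mathcal P))\big),\\
\Gamma(X)&=\{o\in O\mid (o\leftarrow B^+)\in R^M\text{ for some }B^+\subseteq cl(X)\}.
\end{aligned}
$$

Thus $\Gamma(X)$ contains the outputs that the module derives from $X$ using only hidden intermediate atoms. Both operators are monotone.

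**Definition 6 (Rank Semantics).** Write $X_t=\{a\in M\cap At_v(\mathcal P)\mid\lambda(a)<t\}$. A triple $(M,\lambda,D)$ with $\lambda(a)\in L_a$ for all labelled atoms belongs to $AM(\mathcal P)$ if and only if:

- **(R1)** $M$ satisfies $R$ and $M=cl(M\cap\mathcal A)$;
- **(R2)** $o\notin\Gamma(X_t)$ whenever $o\in M\cap O$, $t\in L_o$ and $t<\lambda(o)$;
- **(R3)** $D=\{o\in M\cap O\mid o\in\Gamma(X_{\lambda(o)})\}$.

A module vouches for an output that it derives from atoms of smaller rank, and rejects the output's rank if a smaller one would do. The cost of $a$ is $|L_a|$.

**Theorem 1 (Ranked Module Theorem).**

1. A rank semantics is compositional if and only if its rank sets are universal.
2. In that case, each stable model of a composition is yielded by exactly one compatible choice in which the true inputs of the composition have their least ranks.
3. If positive integers $m_a$ satisfy $\sum_{a\in\mathcal A}1/m_a\le1$, the sets $L_a=\{1/m_a,2/m_a,\dots,1\}$ are universal.

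**Example 2.** The participants of Example 1 are

$$
\begin{aligned}
\mathcal P_1&=\langle\{a\leftarrow b.\},\{b\},\{a\},\emptyset\rangle,\\
\mathcal P_2&=\langle\{b\leftarrow a.\},\{a\},\{b\},\emptyset\rangle,\\
\mathcal P_3&=\langle\{a.\},\emptyset,\{a\},\emptyset\rangle .
\end{aligned}
$$

Take $m_a=2$ and $m_b=4$. For $\mathcal P_1$ and $\mathcal P_2$ alone, yielding $\{a,b\}$ would require both $\lambda(a)>\lambda(b)$ and $\lambda(b)>\lambda(a)$. When $\mathcal P_3$ is added, it vouches for $a$ at rank $1/2$, and $\mathcal P_2$ vouches for $b$ at rank $3/4$. Module $\mathcal P_1$ accepts these ranks with $D=\emptyset$. ■

## 4 Lower Bounds for Annotated Models

### 4.1 From modules to orders

The labels of an arbitrary semantics need not be ordered. Nevertheless, they must determine the order of derivation in the following sense.

**Definition 7 (Consistent Family).** Let $V$ be a finite set of atoms, where $a$ has a set of $m_a$ labels. A consistent family gives a labelling $\lambda_\pi$ of $V$ for every linear order $\pi$ of $V$, such that whenever $\lambda_\pi$ and $\lambda_\sigma$ agree on two atoms, $\pi$ and $\sigma$ order those atoms in the same way.

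**Lemma 1.** For a compositional semantics, every finite set of atoms with finite costs $m_a$ has a consistent family with $m_a$ labels for $a$.

The proof uses only modules with at most one positive rule, no hidden atoms and no common outputs. The lower bound therefore holds for that class already.

### 4.2 An inequality for trees

Different orders receive different labellings, so $\prod_{a\in V}m_a\ge|V|!$. This inequality is satisfied when the $i$-th atom has $i$ labels. To go further, we show that it can be applied recursively, with groups of atoms in place of atoms.

**Definition 8 (Weight).** Consider a rooted tree whose leaves are distinct atoms of $V$. A leaf $a$ has weight $w(a)=1/m_a$. A node $v$ with children $u_1,\dots,u_k$ has weight

$$w(v)=\big(k!\,w(u_1)\cdots w(u_k)\big)^{1/k}.$$

The weight of the tree is that of its root.

**Lemma 2 (Tree Inequality).** If $V$ has a consistent family, every such tree has weight at most $1$.

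**Example 3.** The costs $m_a=1$, $m_b=2$, $m_c=3$ meet the counting bound. However, grouping $b$ with $c$ gives weight $1/\sqrt3$, and grouping the result with $a$ gives $(2/\sqrt3)^{1/2}>1$. These costs are therefore impossible.

With $m_c=4$ the same tree has weight exactly $1$. A consistent family then exists: use as labels the positions in the word $cbcacbc$, which contains all six orders as subsequences. ■

Repeatedly grouping trees of similar weight gives the main result.

**Theorem 2 (Approximate Kraft Inequality).** For every compositional annotated semantics and every set $V$ of $n\ge1$ atoms,

$$\sum_{a\in V}\frac1{m_a}\le5\cdot11^{\log^* n}.$$

**Corollary 1.** Let $a_1,a_2,\dots$ be any enumeration of $\mathcal A$, and let $b_1,b_2,\dots$ be nonnegative integers.

1. If the $b_i$ are the word lengths of a binary prefix code, some compositional semantics has $m_{a_i}=2^{b_i}$.
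2. If some compositional semantics has $m_{a_i}\le2^{b_i}$ for all $i$, then the numbers $b_i+5\log^* i+3$ are the word lengths of a binary prefix code.
3. For fixed $r\ge1$, no compositional semantics has $\log m_{a_i}\le\sum_{q=1}^r\log^{(q)}i+O(1)$ for all large $i$. For every $\varepsilon>0$, this bound becomes attainable when $\varepsilon\log^{(r)}i$ is added.

### 4.3 An exact criterion for ranks

For rank semantics the dependence on $n$ disappears.

**Theorem 3 (Kraft Inequality for Ranks).** There is an absolute constant $C$ such that all universal rank sets satisfy $\sum_{a\in\mathcal A}1/|L_a|\le C$. Consequently, for positive integers $\mu_a$, a compositional rank semantics with costs $O(\mu_a)$ exists if and only if $\sum_a1/\mu_a$ converges.

**Limitations revisited.** A module need not know the size of the system in order to publish a finite table. On the other hand, no fixed number of bits per atom supports the join of Definition 4, and neither do $\log i+O(1)$ bits for the $i$-th atom. The first statement includes the single bit of an SE-model.

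## 5 Conclusions and Future Work

We have shown that atom-by-atom annotation extends from common outputs to positive cycles, and that its cost is that of a prefix code, up to $O(\log^* i)$ bits for the $i$-th atom.

The module theorem has been extended to disjunctive programs (Janhunen et al. 2009) and to first-order formulas (Babb and Lee 2012), in both cases without positive cycles between modules. Such cycles are admitted by Dao-Tran et al. (2009), through a global minimality condition, and by Moura and Damásio (2015) in a sequel to their paper. To our knowledge, these works give no lower bound on the information carried by individual atoms.

The closest lower bounds known to us concern a single size parameter. Hecher (2022) shows, under the Exponential Time Hypothesis, that efficient translations of normal programs into SAT cannot avoid raising treewidth $k$ to order $k\log k$. Göös and Suomela (2016) prove logarithmic lower bounds for locally checkable proofs by gluing valid certificates into an invalid one, and Lemma 1 is an argument of that kind. Theorem 2 is unconditional and constrains the whole sequence of costs.

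Several other ingredients are borrowed. Ranking atoms, and making the ranking unique by minimality, follow Janhunen (2006) and Niemelä (2008). The grids of Theorem 1 come from the alphabetic codes of Gilbert and Moore (1959), and the lengths in Corollary 1 are those of universal codes (Elias 1975). The sampling step in Lemma 2 adapts the chain-rule proof of Shearer's lemma (Chung et al. 1986). Theorem 3 builds on the bound of Kleitman and Kwiatkowski (1976) for words containing all permutations; see Engen and Vatter (2021) for a survey. Prefix codes play a similar role in secret sharing among unboundedly many parties (Komargodski, Naor and Yogev 2016).

We have not decided whether the factor $11^{\log^* n}$ can be removed for arbitrary annotated semantics. Our bounds also do not cover joins that run a global test or attach labels to pairs of atoms.

## A Proofs

### Proof of Theorem 1

Let $\mathcal Q=\biguplus_j\mathcal P_j=\langle R,I,O,H\rangle$ and $M\subseteq At(\mathcal Q)$. Put $M_j=M\cap At(\mathcal P_j)$ and $Y=M\cap\mathcal A$. Let $cl_j$ and $\Gamma_j$ be the operators of $\mathcal P_j$ and $M_j$, and put $\Gamma(X)=\bigcup_j\Gamma_j(X)$.

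*Stable models.* We claim that $M\in AS(\mathcal Q)$ if and only if every $M_j$ satisfies (R1) and $Y$ can be listed as $y_1,\dots,y_p$ with

$$y_i\in I\cup\Gamma(\{y_1,\dots,y_{i-1}\})\quad\text{for all }i.\tag{1}$$

Suppose $M$ is stable. List it so that each atom is in $I$ or is the head of a rule of $R^M$ whose body occurs earlier. Hidden atoms of $\mathcal P_j$ are derived only by rules of $\mathcal P_j$. By induction, if an initial segment has visible part $X$, its atoms in $At(\mathcal P_j)$ lie in $cl_j(X)$. Deleting the hidden atoms therefore gives (1), and $M_j\subseteq cl_j(Y)$. The reverse inclusion holds because $M_j$ satisfies $R_j$.

Conversely, let $N=LM(R^M\cup(M\cap I))$. Since $M$ satisfies $R$, we have $N\subseteq M$. If $X\subseteq N$, then $cl_j(X)\subseteq N$ and $\Gamma(X)\subseteq N$. Hence (1) gives $Y\subseteq N$, and (R1) gives $M\subseteq N$. This proves the claim.

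*Compatible choices.* A compatible choice yielding $M$ has the sets $M_j$ as its first components, so they must satisfy (R1). Assume that they do. For an assignment $\lambda$ of ranks to $Y$, write $Y_t=\{a\in Y\mid\lambda(a)<t\}$. By (J1), (J2), (R2) and (R3), the compatible choices yielding $M$ correspond bijectively to the assignments with

$$\lambda(a)=\min\{t\in L_a\mid a\in\Gamma(Y_t)\}\quad\text{for all }a\in Y\setminus I.\tag{2}$$

If (2) holds, listing $Y$ by nondecreasing rank gives (1), so $M$ is stable.

*Existence.* Let $M$ be stable and the rank sets universal. Call $\lambda$ *founded* if $a\in\Gamma(Y_{\lambda(a)})$ for all $a\in Y\setminus I$. Strictly increasing ranks along (1) give a founded assignment. Choose a founded assignment with the least sum of ranks.

Lowering a rank can only enlarge the sets $Y_t$. Foundedness is therefore preserved when we lower the rank of an input, or lower that of another atom $a$ to some $t\in L_a$ with $a\in\Gamma(Y_t)$. By minimality, the inputs have their least ranks and (2) holds.

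*Uniqueness.* Suppose that $\lambda\ne\lambda'$ both satisfy (2) and agree on inputs. Among the atoms on which they differ, choose $a$ minimizing $t=\min(\lambda(a),\lambda'(a))$, say $t=\lambda(a)<\lambda'(a)$. Both assignments define the same set $Y_t$. Equation (2) for $\lambda$ gives $a\in\Gamma(Y_t)$, contradicting (2) for $\lambda'$.

*Necessity of universality.* For distinct atoms $y_1,\dots,y_p$, take one module for each of the rules $y_1.$ and $y_{i+1}\leftarrow y_i$. The composition has the stable model $\{y_1,\dots,y_p\}$. If the semantics is compositional, (2) supplies strictly increasing ranks.

*Grids.* Given distinct atoms $y_1,\dots,y_p$, put $x_0=0$ and let $x_i$ be the least multiple of $1/m_{y_i}$ greater than $x_{i-1}$. Then $x_i\le\sum_{l\le i}1/m_{y_l}\le1$, so $x_i\in L_{y_i}$. □

### Proof of Lemma 1

Let $V$ be the given set. For every order $\pi$ of $V$ and every pair $a<_\pi b$, take a separate atom $e^\pi_{ab}\in\mathcal A\setminus V$. The system $S_\pi$ consists of:

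- a module $\mathcal E^\pi_{ab}$ with the rule $e^\pi_{ab}\leftarrow a$, for each $a<_\pi b$;
- a module $\mathcal G^\pi_b$ with the single rule $b\leftarrow\{e^\pi_{ab}\mid a<_\pi b\}$, for each $b\in V$;
- the module $\mathcal N_a$, for each $a\in V$.

In the first two kinds, the head is the output and the body atoms are the inputs.

The set of all atoms of $S_\pi$ is a stable model of its composition. Fix a compatible choice yielding it, and let $\lambda_\pi$ be its labelling of $V$. Because $\mathcal N_a$ is present, $\lambda_\pi(a)$ is one of the $m_a$ labels occurring in $AM(\mathcal N_a)$. Outputs are not shared, so by (J2) every module vouches for its output.

Suppose that $\lambda_\pi$ and $\lambda_\sigma$ agree on $a$ and $b$, while $a<_\pi b$ and $b<_\sigma a$. Consider the system

$$\mathcal E^\pi_{ab},\quad\mathcal G^\pi_b,\quad\mathcal E^\sigma_{ba},\quad\mathcal G^\sigma_a$$

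with the triples already chosen. Its only shared atoms are $a$, $b$, $e^\pi_{ab}$ and $e^\sigma_{ba}$, and their labels agree. The choice is thus compatible, so the composition has a stable model containing these four atoms.

However, none of the four is an input of the composition, and the only rule for each has another of the four in its body. None can be derived, a contradiction. □

### Proof of Lemma 2

A node with one child has the weight of that child, so we may assume that all leaves have the same depth $d$. Let $k_v$ be the number of children of $v$. Put $h(a)=0$ and $\ell(a)=\log m_a$ at leaves. At an internal node put

$$h(v)=\frac1{k_v}\Big(\log k_v!+\sum_u h(u)\Big),\qquad \ell(v)=\frac1{k_v}\sum_u\ell(u),$$

where $u$ ranges over the children of $v$. Then $\log w(v)=h(v)-\ell(v)$. We must show that $h\le\ell$ at the root.

*A random experiment.* At every internal node $v$, choose a uniformly random order $\pi_v$ of its children and a uniformly random child $c_v$, all independently. The orders $\pi_v$ induce a left-to-right order of the leaves. Extend it to an order $\pi$ of $V$ by appending the remaining atoms in a fixed way.

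Let $r(v)$ be the leaf reached from $v$ by following the chosen children, and put $Y_v=\lambda_\pi(r(v))$. For a set $S$ of nodes, write $Y_S=(Y_v)_{v\in S}$. Let $Z_i$ consist of the choices $c_v$ at depths at least $i$ and the orders $\pi_v$ at depths less than $i$.

Writing $\mathsf H$ for Shannon entropy, we claim that every set $S$ of nodes of depth $i$ satisfies

$$\mathsf H(Y_S\mid Z_i)\ge\sum_{v\in S}h(v).\tag{3}$$

This suffices. At the root $\rho$, the variable $Z_0$ determines $r(\rho)$, so

$$h(\rho)\le\mathsf H(Y_\rho\mid Z_0)\le\mathbb E\log m_{r(\rho)}=\ell(\rho).$$

*Induction.* We prove (3) by downward induction on $i$. For $i=d$ its right side is zero. Let $i<d$ and $S=\{v_1,\dots,v_s\}$, numbered so that $k_j=k_{v_j}$ is nondecreasing. Let $U_j$ be the set of children of $v_1,\dots,v_j$. Let $Z$ be $Z_i$ without the choices $c_v$ at depth $i$, and put $f(U)=\mathsf H(Y_U\mid Z)$ for $U\subseteq U_s$.

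The pair $(Y_{U_s},Z)$ is independent of the choices $c_v$ at depth $i$, and $Y_v=Y_{c_v}$. Therefore

$$\mathsf H(Y_S\mid Z_i)=\mathbb E\,f(\{c_{v_1},\dots,c_{v_s}\}).$$

List $U_s$ with the children of $v_1$ first, then those of $v_2$, and so on. Let $\delta(u)$ be the entropy of $Y_u$ given $Z$ and all earlier variables in this list. Conditioning does not increase entropy, so the chain rule gives $f(U)\ge\sum_{u\in U}\delta(u)$. Let $\Delta_j$ be the sum of $\delta$ over the children of $v_j$. We obtain

$$\mathsf H(Y_S\mid Z_i)\ge\sum_{j=1}^s\frac{\Delta_j}{k_j},\qquad \Delta_1+\dots+\Delta_j=f(U_j).\tag{4}$$

Next, $Z$ determines the leaves $r(u)$ for $u\in U_j$. By consistency, their labels $Y_{U_j}$ determine their relative order, and hence the orders $\pi_{v_1},\dots,\pi_{v_j}$. These orders are uniform, mutually independent and independent of $Z$. Both they and $Z$ are part of $Z_{i+1}$. Using the induction hypothesis in the last step,

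$$
\begin{aligned}
f(U_j)&=\sum_{l\le j}\log k_l!+\mathsf H(Y_{U_j}\mid Z,\pi_{v_1},\dots,\pi_{v_j})\\
&\ge\sum_{l\le j}\log k_l!+\mathsf H(Y_{U_j}\mid Z_{i+1})\\
&\ge\sum_{l\le j}k_l\,h(v_l).
\end{aligned}
$$

Thus all partial sums of the sequence $\Delta_j-k_jh(v_j)$ are nonnegative. The coefficients $1/k_j$ are positive and nonincreasing, so summation by parts gives

$$\sum_j\frac{\Delta_j-k_jh(v_j)}{k_j}\ge0.$$

Together with (4), this proves (3). □

### Proof of Theorem 2

Atoms of infinite cost contribute nothing, so assume that all costs in $V$ are finite. By Lemmas 1 and 2, every tree on $V$ has weight at most $1$.

Suppose we have $p$ trees with disjoint sets of leaves and total weight $W$. One *round* proceeds as follows.

1. Discard the trees of weight less than $W/(2p)$. At least half of the total weight remains.
2. Divide the remaining trees into classes according to the interval $[2^jW/(2p),\,2^{j+1}W/(2p))$ containing their weight. There are at most $\log p+2$ nonempty classes.
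3. Attach the trees of each class to a new root.

A class of $k$ trees with weights in $[x,2x)$ becomes a tree of weight at least $(k!)^{1/k}x\ge kx/e$. This is at least $1/(2e)$ times the total weight of the class. A round therefore leaves at most $\log p+2$ trees, of total weight at least $W/(4e)\ge W/11$.

Start with the $n$ single leaves. If $p\le t_s+4$ and $s\ge1$, then

$$\log p+2\le\log(4t_s)+2=t_{s-1}+4.$$

After $\log^* n$ rounds at most $t_0+4=5$ trees remain, each of weight at most $1$. Hence $11^{-\log^* n}\sum_{a\in V}1/m_a\le5$. □

### Proof of Corollary 1

By Kraft's theorem, the numbers $b_i$ are the word lengths of a binary prefix code if and only if $\sum_i2^{-b_i}\le1$. Item 1 thus follows from Theorem 1.

For item 2, the indices with $\log^* i=s$ are at most $t_s$. Theorem 2 gives

$$\sum_i2^{-b_i-5\log^* i-3}\le\frac58\sum_{s\ge0}\Big(\frac{11}{32}\Big)^s=\frac{20}{21}.$$

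For item 3, write $\log^{(0)}i=i$. The stated bound means $m_{a_i}=O\big(\prod_{q=0}^{r-1}\log^{(q)}i\big)$. By the integral test, $\sum_{i\le n}1/m_{a_i}=\Omega(\log^{(r)}n)$. At $n=t_s$ this is $\Omega(t_{s-r})$, which exceeds $5\cdot11^s$ for large $s$ and contradicts Theorem 2.

With the extra factor $(\log^{(r-1)}i)^\varepsilon$ the series converges. Theorem 1 then applies after multiplying the costs by a constant and rounding up. □

### Proof of Theorem 3

Call a word *complete* if it contains every permutation of its alphabet as a subsequence. Kleitman and Kwiatkowski (1976) proved that for every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that every complete word on $k$ letters has length at least $k^2-c_\varepsilon k^{7/4+\varepsilon}$. Take $\varepsilon=1/40$. For all large $j$, every word on $j^5$ letters of length at most $g=j^{10}-j^9$ then misses some permutation.

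Let $V\subset\mathcal A$ be finite. List the pairs $(a,t)$ with $a\in V$ and $t\in L_a$ by nondecreasing $t$, and keep their first components. By universality this word is complete, and $a$ occurs $|L_a|$ times in it.

*Merging letters.* Let $j$ be large, and let $B$ be a set of $j^5$ letters of a complete word. Number their occurrences $1,\dots,N$. Replace occurrences $g+1,2g+1,\dots$ by a new letter $\beta$, and delete the other occurrences of letters of $B$. The letter $\beta$ occurs at most $N/g$ times. We claim that the new word is complete.

Let $u\beta v$ be a permutation of the new alphabet. Take the leftmost embedding of $u$ in the old word, and let $i$ be the number of the first occurrence of a letter of $B$ after it. Such an occurrence exists by completeness. Let $i'$ be the least integer greater than $i$ of the form $qg+1$.

At most $g$ occurrences have numbers in $[i,i')$, so they miss some permutation $z$ of $B$. In any embedding of $uzv$ in the old word, $z$ uses only occurrences numbered at least $i$, and hence ends at one numbered at least $i'$. Thus occurrence $i'$ exists, and $v$ can be embedded after it. That occurrence becomes $\beta$, which proves the claim.

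*A potential.* Give a letter occurring $m$ times the potential $\varphi(m)=m^{-1}+m^{-11/10}$, and put it in class $j$ if $j^{10}\le m<(j+1)^{10}$. Merging $j^5$ letters of class $j$ removes potential at most

$$j^5\varphi(j^{10})=j^{-5}(1+j^{-1}).$$

The new letter occurs at most $j^5(j+1)^{10}/g=j^5(1+O(j^{-1}))$ times. Its potential is therefore at least

$$j^{-5}\big(1+j^{-1/2}-O(j^{-1})\big).$$

Hence there is an absolute constant $j_0$ such that, for $j\ge j_0$, this merge preserves completeness and does not decrease the total potential.

Perform such merges as long as possible. The process stops because the alphabet shrinks. At the end, each class $j\ge j_0$ has fewer than $j^5$ letters and contributes at most $2j^{-5}$.

Suppose that $k$ letters lie in the other classes. Each occurs fewer than $j_0^{10}$ times, and a choice of one occurrence of each spells just one permutation. Thus $k!\le j_0^{10k}$, which gives $k\le e\,j_0^{10}$. Each of these letters has potential at most $2$. Since the initial potential is at least $\sum_{a\in V}1/|L_a|$,

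$$\sum_{a\in V}\frac1{|L_a|}\le2e\,j_0^{10}+\sum_{j\ge1}2j^{-5}=:C.$$

This holds for every finite $V$, proving the first statement.

For the second, costs $O(\mu_a)$ force $\sum_a1/\mu_a$ to converge, by Theorem 1 and the first statement. Conversely, if that series has sum $K$, apply Theorem 1 with $m_a=\lceil K\rceil\mu_a$. □
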